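\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\def\xx{{\boldsymbol x}}
\def\aa{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\vv{{\boldsymbol v}}
\def\gz{{\boldsymbol g}_0}
\def\AA{{\boldsymbol A}}
\def\HH{{\boldsymbol H}}
\def\XX{{\boldsymbol X}}
\def\YY{{\boldsymbol Y}}
\def\VV{{\boldsymbol V}}
\def\II{{\boldsymbol I}}
\def\eeta{{\boldsymbol \eta}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}\,}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\dif{\mathop{}\!\mathrm{d}}
\def\MP{\mu_{\mathrm{MP}}}
\def\defas{\stackrel{\text{def}}{=}}
\def\Prto{\xrightarrow[d\to\infty]{\Pr}}
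\DeclareMathOperator{\tr}{tr}

\title{Halting Time Beyond Four Moments:\\ A Sharp Universality Threshold and Exact Lower Bounds\\ for Krylov Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On large random least squares problems whose data have four finite moments, the halting time of a gradient-based method converges to a universal constant. We determine how far this moment condition can be lowered for the best Krylov method. We consider i.i.d.\ data with a power-law density tail of index $\alpha\in(2,4)$, Gaussian signal and noise, and a fixed generic tolerance on the gradient. Let $m$ be the optimal halting time for light-tailed data. The optimal halting time converges to $m$ if and only if $\alpha>4-4/(2m+3)$. Below this threshold every Krylov method needs a number of iterations that is polynomial in the dimension, although the limiting spectrum is still Mar\v{c}enko--Pastur. We find the exact exponent and the exact leading constant. The optimal convergence curve becomes a staircase: the universal values of the gradient survive as plateaus, and successive plateaus are reached at different powers of the dimension.
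\end{abstract}

\section{Introduction}

An average-case analysis is informative to the extent that it does not depend on the distribution chosen for the inputs. Paquette, van Merri\"enboer, Paquette and Pedregosa \cite{PMPP} proved such a universality property for least squares. If the data matrix has i.i.d.\ centered entries with a finite fourth moment, the number of iterations that a gradient-based method needs to reach a generic fixed tolerance converges to a constant. This constant depends on the law of the entries only through the variance.

Their formula for the constant involves only the Mar\v{c}enko--Pastur law, which requires just two moments. The fourth moment serves to exclude large eigenvalues. Without it, the largest eigenvalue diverges \cite{BSY}, so methods that take their step size from that eigenvalue slow down. However, the outliers are a vanishing fraction of the spectrum, and adaptive methods such as conjugate gradient are known to handle outliers well. One may therefore hope that a better method keeps the universal halting time all the way down to two moments.

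We show that no Krylov method does, and we compute the exact cost for data with power-law tails (Table~\ref{tab}). Universality extends strictly below four moments, up to a threshold that depends on the tolerance. Past the threshold, the optimal halting time grows like a power of the dimension. It is still predictable to leading order, and the light-tailed halting time reappears inside the exponent.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
\textbf{Tail index} & \textbf{Best Krylov method} & \textbf{Gradient descent}\\
\midrule
$\alpha_m<\alpha<4$ & $m$, as for light tails & random, of order $d^{4/\alpha-1}$\\
$\alpha=\alpha_m$ & tight, does not converge to $m$ & random, of order $d^{4/\alpha-1}$\\
$2<\alpha<\alpha_m$ & $(\text{explicit constant}+o(1))\, d^{\gamma_m}$ & random, of order $d^{4/\alpha-1}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Halting times in dimension $d$} under Assumptions~\ref{a:vec} and \ref{a:mat}, at a generic tolerance for which the optimal light-tailed halting time is $m\ge1$. The numbers $\alpha_m$ and $\gamma_m$ are given in \eqref{eq:exponents}.}
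\label{tab}
\end{table}

\paragraph{Notation.} Vectors and matrices are in boldface. Limits are taken as $d\to\infty$ unless stated otherwise, and an event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The letters $c,C$ denote positive constants that do not depend on $d$ and may change from line to line. We write $\ell\defas\log d$. The \emph{order} of an even polynomial $G(u)$ is its degree in the variable $u^2$.

\subsection{Main results}

As in \cite{PMPP}, we study
\begin{equation}\label{eq:LS}
\min_{\xx\in\RR^d}\Big\{f(\xx)\defas\frac1{2n}\|\AA\xx-\bb\|^2\Big\},\qquad \bb\defas\AA\widetilde\xx+\eeta,\qquad \frac dn\to r\in(0,\infty).
\end{equation}
The entries of $\AA\in\RR^{n\times d}$ are i.i.d.\ with mean zero and variance one. Their modulus has a density that is asymptotic to $c_0\alpha x^{-\alpha-1}$, where $2<\alpha<4$. The initial error $\xx_0-\widetilde\xx$ and the noise $\eeta$ are Gaussian, with magnitudes $R>0$ and $\widetilde R\ge0$ (see Section~\ref{sec:setting}). Put $\HH\defas\frac1n\AA^T\AA$ and $\gz\defas\nabla f(\xx_0)$.

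A \emph{Krylov method} is any rule, run in exact arithmetic, for which
\[
\xx_k\in\xx_0+\operatorname{span}\{\gz,\HH\gz,\dots,\HH^{k-1}\gz\}.
\]
The coefficients may depend on the entire instance. This class contains all gradient-based methods of \cite{PMPP}, as well as conjugate gradient and gradient or momentum methods with any line search. Its gradients are exactly the vectors $P(\HH)\gz$ with $\deg P\le k$ and $P(0)=1$. The optimal squared gradient norm and the optimal halting time are therefore
\begin{equation}\label{eq:opt}
\cE_k\defas\min_{\deg P\le k,\ P(0)=1}\|P(\HH)\gz\|^2,\qquad T^\star_\varepsilon\defas\min\{k\ge0:\cE_k\le\varepsilon\}.
\end{equation}
No Krylov method halts before $T^\star_\varepsilon$, and MINRES \cite{PaSa} on the normal equations halts at $T_\varepsilon^\star$.

\paragraph{The light-tailed benchmark.} Let $\MP$ be the Mar\v{c}enko--Pastur law with ratio $r$, and set
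\[
\dif\nu\defas(R^2\lambda^2+\widetilde R^2r\lambda)\dif\MP .
\]
Let $\Phi_j$ be the monic orthogonal polynomials of $\nu$, and let $\nu_j\defas\int\Phi_j^2\dif\nu$. Define
\begin{equation}\label{eq:em}
e_m\defas\min_{\deg q\le m,\ q(0)=1}\int q^2\dif\nu=\Big(\sum_{j=0}^m\frac{\Phi_j(0)^2}{\nu_j}\Big)^{-1},\qquad e_{-1}\defas\infty .
\end{equation}
Since $\Phi_j(0)\neq0$ and $\nu(\{0\})=0$, the sequence $e_m$ decreases strictly to zero. With four finite moments, the concentration theorem of \cite{PMPP} yields $\cE_m\to e_m$ in probability. In that case $T^\star_\varepsilon=m$ w.h.p.\ whenever $e_m<\varepsilon<e_{m-1}$. We call $\varepsilon$ \emph{generic} if it is not one of the $e_m$.

\paragraph{Heavy tails.} For an integer $m\ge0$ define
\begin{equation}\label{eq:exponents}
\alpha_m\defas4-\frac4{2m+3},\qquad \gamma_m\defas\frac{(2m+3)(\alpha_m-\alpha)}{(\alpha+1)(4m+4-\alpha)} .
\end{equation}
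The precise time scale is $K$, where
\begin{equation}\label{eq:K}
p\defas4m+4,\qquad\beta\defas p-\alpha,\qquad M\defas c_0\,d\,n^{1-\alpha/2},\qquad K\defas\big(M^pd^{-\alpha}\big)^{\frac1{\beta(\alpha+1)}} .
\end{equation}
The ratio $K/d^{\gamma_m}$ converges to a positive constant.

\begin{theorem}[Optimal halting time]\label{thm:halt}
Let Assumptions~\ref{a:vec} and \ref{a:mat} hold. Fix $m\ge0$ and $\varepsilon\in(e_m,e_{m-1})$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\alpha>\alpha_m$, then $\Pr(T^\star_\varepsilon=m)\to1$.
\item If $\alpha=\alpha_m$, then $T^\star_\varepsilon$ is tight and $\liminf_d\Pr(T^\star_\varepsilon>m)>0$.
\item If $\alpha<\alpha_m$, then, with the constant $\kappa_\varepsilon\in(0,\infty)$ given in \eqref{eq:kappa},
\[
\boxed{\ T^\star_\varepsilon/K\Prto\kappa_\varepsilon .\ }
\]
\end{enumerate}
\end{theorem}

Part (iii) follows from a description of the whole convergence curve on the scale $K$. Define
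\begin{equation}\label{eq:rho}
\begin{gathered}
\Lambda_\alpha\defas\frac2\pi\int_0^{\pi/2}\cos^\alpha\phi\dif\phi,\qquad C_\beta\defas2^{\beta-1}\Gamma\big(\tfrac\beta2\big)\Gamma\big(\tfrac\beta2+1\big),\\
\rho(\kappa)\defas\frac{2\alpha}{\alpha+1}\Lambda_\alpha^{1/\alpha}\kappa^{1+1/\alpha},\qquad\theta(\kappa)\defas\frac{R^2\alpha\,C_\beta}{\rho(\kappa)^\beta}.
\end{gathered}
\end{equation}

\begin{theorem}[Concentration of the optimal gradient]\label{thm:profile}
Let Assumptions~\ref{a:vec} and \ref{a:mat} hold, and fix $m\ge0$ with $\alpha<\alpha_m$. If $k/K\to\kappa\in(0,\infty)$, then
\begin{equation}\label{eq:profile}
\cE_k\Prto\cG(\kappa)\defas\bigg[\frac1{e_{m-1}}+\Big(\frac1{e_m}-\frac1{e_{m-1}}\Big)\frac{\nu_m}{\nu_m+\theta(\kappa)}\bigg]^{-1}.
\end{equation}
\end{theorem}

The function $\cG$ decreases continuously and strictly from $e_{m-1}$ to $e_m$. The solution of $\cG(\kappa)=\varepsilon$ is
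\begin{equation}\label{eq:kappa}
\kappa_\varepsilon=\Lambda_\alpha^{-\frac1{\alpha+1}}\Bigg[\frac{\alpha+1}{2\alpha}\bigg(\frac{R^2\alpha\,C_\beta}{\nu_m}\cdot\frac{\varepsilon^{-1}-e_{m-1}^{-1}}{e_m^{-1}-\varepsilon^{-1}}\bigg)^{1/\beta}\Bigg]^{\frac\alpha{\alpha+1}} .
\end{equation}

In words, the progress that light-tailed data allow in the single iteration $m$ is spread over order $d^{\gamma_m}$ iterations. The exponents $\gamma_m$ increase strictly to $(4-\alpha)/(2\alpha+2)$. By Theorem~\ref{thm:halt}, if $\gamma>0$ and $\gamma_m<\gamma<\gamma_{m+1}$, then $\cE_{\lfloor d^\gamma\rfloor}\to e_m$ in probability. As a function of $\log k/\log d$, the limiting curve is a staircase with infinitely many steps. Since $\alpha_m\uparrow4$, for every $\alpha\in(2,4)$ the optimal halting time diverges at all sufficiently small tolerances.

For example, take $r=R=1$ and $\widetilde R=0$, so that $e_0,e_1,e_2=2,\frac3{14},\frac1{21}$. Let the entries follow a normalized Student $t$-distribution with three degrees of freedom. A tolerance in $(\frac3{14},2)$ costs one iteration on Gaussian data and order $d^{1/20}$ iterations on these data. A tolerance in $(\frac1{21},\frac3{14})$ costs two iterations and order $d^{1/12}$ iterations, respectively. These are asymptotic statements, and we do not quantify how large $d$ must be.

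\subsection{Comparison with other methods}

The optimal halting time concentrates whenever $\alpha\ne\alpha_m$. That of gradient descent does not.

\begin{proposition}[Gradient descent]\label{prop:gd}
Let Assumptions~\ref{a:vec} and \ref{a:mat} hold. For $0<\varepsilon<e_0$, define $t_\varepsilon$ by $\int e^{-2t_\varepsilon\lambda}\dif\nu=\varepsilon$. The halting time $T_\varepsilon$ of gradient descent with step size $1/\|\HH\|_{\rm op}$ satisfies
\[
\Pr\big(T_\varepsilon\le x\,t_\varepsilon M^{2/\alpha}\big)\to\exp(-x^{-\alpha/2})\qquad\text{for all }x>0 .
\]
\end{proposition}

The next result shows that our lower bound cannot be extended to methods that treat coordinates differently according to the data.

\begin{proposition}[Freezing a few coordinates]\label{prop:freeze}
Let Assumptions~\ref{a:vec} and \ref{a:mat} hold, with $\alpha>8/3$ and symmetrically distributed entries. Let $S$ be the set of columns of $\AA$ that contain an entry of modulus greater than $\sqrt n\log d$. Then $|S|/d\to0$ in probability. For each $m$ there are $m$ deterministic step sizes such that gradient steps on the coordinates outside $S$ give $\|\nabla f(\xx_m)\|^2\to e_m$ in probability. Here $\nabla f$ is the full gradient.
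\end{proposition}

For symmetric data with $8/3<\alpha<\alpha_m$, knowing $S$ therefore reduces the halting time from order $d^{\gamma_m}$ to at most $m$.

\paragraph{Related work.} Deterministic halting times for conjugate gradient were established by Deift and Trogdon \cite{DeTr}. Paquette and Trogdon \cite{PaTr} proved universality for conjugate gradient and MINRES when all moments are finite, and Ding and Trogdon \cite{DiTr} treated spiked covariance models. Methods that are optimal for a given limiting spectral measure were constructed in \cite{PeSc,CGPSP}. In our setting the limiting measure does not determine even the order of the halting time. We know of no earlier analysis of halting times for i.i.d.\ data with an infinite fourth moment.

The standard way to treat outliers is to spend one iteration on each of the largest and to use a Chebyshev polynomial on the rest \cite{AxLi}. Tradeoffs of this kind give sharp exponents for operators with power-law spectra \cite{VeYa}, and they are optimal up to constants in the worst case \cite{DEM}. Those lower bounds use specially constructed instances. They do not apply to a given ensemble, and they do not show the dependence of the exponent on the tolerance.

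We borrow several ideas. The approximation of large singular values by large entries is due to Soshnikov \cite{So} and Auffinger, Ben Arous and P\'ech\'e \cite{ABP}. Constrained equilibrium measures were introduced by Rakhmanov \cite{Ra}. Beckermann and Kuijlaars \cite{BeKu} applied them, written as mixtures of equilibrium measures, to conjugate gradient. That theory describes the $k$-th root of the residual, whereas we need the residual itself in a regime where it is of order one. To obtain it we pass to entire functions of exponential type, as Lubinsky \cite{Lu} does for universality limits. We control their growth by interpolation on a perturbed lattice, in the spirit of Duffin and Schaeffer \cite{DuSc}.

\medskip
Section~\ref{sec:setting} states the assumptions and describes the outlying singular values. Section~\ref{sec:poly} shows that polynomials of order $\kappa K$ which are controlled on these singular values behave like entire functions of type $\rho(\kappa)$. Section~\ref{sec:halt} proves the two theorems, and Section~\ref{sec:other} proves the two propositions.

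\section{Problem setting}\label{sec:setting}

\subsection{Assumptions on the signal, noise and data}

\begin{assumption}[Signal and noise]\label{a:vec}
The vectors $\xx_0-\widetilde\xx\sim N(0,\frac{R^2}d\II)$ and $\eeta\sim N(0,\widetilde R^2\II)$ and the matrix $\AA$ are independent. Here $R>0$ and $\widetilde R\ge0$ are fixed.
\end{assumption}

\begin{assumption}[Data matrix]\label{a:mat}
We have $d/n\to r\in(0,\infty)$. The entries of $\AA$ are i.i.d.\ from a fixed law with mean zero and variance one. On some half-line, $|A_{11}|$ has a density, which is asymptotic to $c_0\alpha x^{-\alpha-1}$ as $x\to\infty$. Here $c_0>0$ and $2<\alpha<4$.
\end{assumption}

The density is used to ensure that the large entries do not form clusters, which a Krylov method could exploit.

Put $\XX\defas\AA/\sqrt n$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\HH=\XX^T\XX$, and let $s_i\defas\sqrt{\lambda_i}$. Given $\AA$, the vector $\gz=\HH(\xx_0-\widetilde\xx)-\AA^T\eeta/n$ is centered Gaussian with covariance $\frac{R^2}d\HH^2+\frac{\widetilde R^2}n\HH$. Hence there are i.i.d.\ standard Gaussians $\zeta_i$, independent of $\AA$, such that for all polynomials $P$,
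\begin{equation}\label{eq:error}
\cE(P)\defas\|P(\HH)\gz\|^2=\frac1d\sum_{i=1}^d\zeta_i^2\Big(R^2\lambda_i^2+\widetilde R^2\frac dn\lambda_i\Big)P(\lambda_i)^2 .
\end{equation}
Let $s_+\defas1+\sqrt r$, and let $\cE^{\rm bulk}(P)$ be the part of this sum with $s_i\le2s_+$. The Mar\v{c}enko--Pastur theorem holds for i.i.d.\ entries of finite variance \cite[Chapter 3]{BaSi}. Together with Chebyshev's inequality for the $\zeta_i$, it gives
\begin{equation}\label{eq:bulk}
\cE^{\rm bulk}(q)\Prto\int q^2\dif\nu\qquad\text{for every fixed polynomial }q .
\end{equation}
By polarization, on polynomials of degree at most $m$ the quadratic form $\cE^{\rm bulk}$ converges to a positive definite form.

\subsection{Singular values outside the bulk}

Define $N(s)\defas Ms^{-\alpha}$. The expected number of entries of $\XX$ with modulus above $s$ is $(1+o(1))N(s)$, uniformly in $s\ge1$.

\begin{lemma}[Large entries]\label{lem:large}
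Let $s=s(d)\ge d^c$ be deterministic, and put $t=s/\ell^{10}$. Call an entry of $\XX$ \emph{large} if its modulus exceeds $t$. Call a large entry \emph{isolated} if there is no other large entry in its row or column.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The expected number of large entries that are not isolated is $o(N(s))$.
\item W.h.p.\ the isolated entries can be matched with distinct indices $i$ so that $s_i$ differs from the modulus of the matched entry by at most $s/\ell^8$. The number of unmatched $i$ with $s_i>s/\ell^8$ is at most the number of non-isolated large entries.
\item Let $n(s)=\#\{i:s_i>s\}$. If $N(s)\to\infty$, then $n(s)/N(s)\to1$ in probability. If $N(s)$ is bounded, then $n(s)$ is tight. If $N(s)\to0$, then $n(s)=0$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
The expectation in (a) is at most
\[
nd(n+d)\Pr(|X_{11}|>t)^2\le CN(t)^2/d\le CN(s)\,\ell^{20\alpha}M/d,
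\]
and $M/d=O(d^{1-\alpha/2})$.

For (b), let $\XX^>$ consist of the large entries, with zeros elsewhere. Since $\EE X_{11}=0$, each entry of $\XX-\XX^>$ has mean of modulus at most $\EE X_{11}^2/t=1/(nt)$. The matrix of means therefore has norm $o(1)$. The centered matrix $\YY$ has independent entries, bounded by $2t$ and with variance at most $1/n$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tr} gives
\[
\Pr(\|\YY\|_{\rm op}\ge x)\le(n+d)\exp\Big(\frac{-x^2/2}{\max(1,d/n)+2tx/3}\Big).
\]
Taking $x=t\ell^2/2$ shows that $\|\XX-\XX^>\|_{\rm op}\le s/\ell^8$ w.h.p. Up to permutations, $\XX^>$ is the direct sum of its isolated entries and a block whose rank is at most the number of non-isolated large entries. Weyl's inequality now gives (b).

By (b), for each fixed $\delta\in(0,1)$, w.h.p.\ $n(s)$ lies between the numbers of entries with modulus above $(1+\delta)s$ and above $(1-\delta)s$, up to the number of non-isolated large entries. The first two counts are binomial with means $(1+o(1))(1\pm\delta)^{-\alpha}N(s)$. With (a), this proves (c).
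\end{proof}

\begin{lemma}[Intermediate singular values]\label{lem:mid}
Let $p$ be a positive multiple of $4$. Let $t=t(d)\to\infty$ be such that $t^pN(t)/d$ is bounded. Let $\YY$ be the matrix obtained by centering the variables $X_{ij}1\{|X_{ij}|\le t\}$. Then
\begin{align}
\EE\frac1d\tr(\YY^T\YY)^{p/2}&\le\int\lambda^{p/2}\dif\MP+C\,\frac{t^pN(t)}d+o(1),\label{eq:trace}\\
\EE\frac1d\sum_{2s_+<s_i\le t}\zeta_i^2s_i^p&\le C\,\frac{t^p(N(t)+1)}d+o(1),\label{eq:mid}
\end{align}
where $C$ does not depend on the sequence $t$.
\end{lemma}

\begin{proof}
Put $\mu_j=n\EE|Y_{11}|^j$, so that $\mu_2\le1$. For $4\le j\le p$, integrating the bound $\Pr(|X_{11}|>x)\le Cn^{-\alpha/2}x^{-\alpha}$ gives $\mu_j\le Ct^jN(t)/d$. Thus $\mu_j\to0$ for $4\le j<p$. If $p>4$, then also $\mu_3\le(\mu_2\mu_4)^{1/2}\to0$.

Expand the trace as a sum over closed walks of length $p$ in the complete bipartite graph, and group the walks into finitely many isomorphism classes. A walk with $v$ distinct edges has at most $v+1$ vertices. A class with edge multiplicities $j_1,\dots,j_v$ therefore contributes $O(\mu_{j_1}\cdots\mu_{j_v})$, and it contributes zero if some multiplicity is one. The classes with all multiplicities equal to two contribute at most $\int\lambda^{p/2}\dif\MP+o(1)$, by the count in the moment proof of the Mar\v{c}enko--Pastur theorem. The class with a single edge contributes $\mu_p$. Every remaining class has a multiplicity in $[3,p-2]$ and contributes $o(1)$. This proves \eqref{eq:trace}.

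The rank of $\XX-\YY$ is at most one plus the number of entries with modulus above $t$. By interlacing,
\[
\sum_i\min(s_i,t)^p\le\tr(\YY^T\YY)^{p/2}+t^p\operatorname{rank}(\XX-\YY).
\]
On the other hand, $\EE\frac1d\sum_i\min(s_i,s_+)^p\to\int\lambda^{p/2}\dif\MP$. The difference $\min(s,t)^p-\min(s,s_+)^p$ is nonnegative, and it is at least $s^p/2$ when $2s_+<s\le t$. Subtracting, and using the independence of the $\zeta_i$, gives \eqref{eq:mid}.
\end{proof}

\section{From singular values to entire functions}\label{sec:poly}

Throughout this section $m$ is fixed and $\alpha<\alpha_m$, so that $d^c\le K\le d$ for large $d$. We measure singular values in the unit
\[
L\defas(d/M)^{1/\beta},\qquad u_i\defas s_i/L .
\]
The unit $L$ grows like a positive power of $d$, and \eqref{eq:K} gives
\begin{equation}\label{eq:scales}
N(L)=d/L^p=K^{\alpha+1}.
\end{equation}
For a fixed polynomial of degree $m$, an outlier $s_i$ contributes order $s_i^p/d$ to \eqref{eq:error}. So $L$ is the scale at which the outliers together start to contribute order one. Lemma~\ref{lem:large}(c) and the law of large numbers show that, for fixed $u,x>0$,
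\begin{equation}\label{eq:limits}
\frac1{K^{\alpha+1}}\sum_{u_i>u}\zeta_i^2\Prto u^{-\alpha},\qquad\frac1K\#\{i:u_i>xK\}\Prto x^{-\alpha}.
\end{equation}
By monotonicity, the corresponding measures converge weakly on every half-line bounded away from zero. The first limit governs the value of the gradient, and the second governs the cost in iterations.

\subsection{The distribution of zeros}

For a measure $\sigma$ on $(0,\infty)$, write $\sigma'$ for its density and set
\[
U_\sigma(x)\defas\int\log|1-x^2/y^2|\dif\sigma(y).
\]

\begin{lemma}[Constrained equilibrium measure]\label{lem:eq}
Let $\kappa>0$ and $a=(\Lambda_\alpha\kappa)^{-1/\alpha}$. There is a measure $\sigma_\kappa$ on $(0,\infty)$, with mass $\kappa$ and bounded density, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sigma_\kappa'(x)\le\alpha x^{-\alpha-1}$, with equality for $x\ge a$;
\item $U_{\sigma_\kappa}(x)\ge0$, with equality for $0\le x\le a$;
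\item $\sigma_\kappa'(x)=\rho(\kappa)/\pi+O(x^2)$ as $x\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_y$ be the probability measure on $(0,y)$ with density $\frac2\pi(y^2-x^2)^{-1/2}$. The classical formula for the potential of the arcsine law gives $U_{\omega_y}(x)=2\operatorname{arccosh}\max(1,x/y)$. Define
\[
\sigma_\kappa\defas\frac\alpha{\Lambda_\alpha}\int_a^\infty\omega_y\,y^{-\alpha-1}\dif y,\qquad\text{so that}\qquad\sigma_\kappa'(x)=\frac{2\alpha}{\pi\Lambda_\alpha}\int_{\max(a,x)}^\infty\frac{y^{-\alpha-1}\dif y}{\sqrt{y^2-x^2}} .
\]
The mass is $a^{-\alpha}/\Lambda_\alpha=\kappa$, and (b) follows by averaging. The substitution $y=x/\cos\phi$ shows that the last integral, taken from $x$ to $\infty$, equals $\frac\pi2\Lambda_\alpha x^{-\alpha-1}$. This gives (a). For $x\le a/2$, expanding the square root gives
\[
\sigma_\kappa'(x)=\frac{2\alpha\,a^{-\alpha-1}}{\pi\Lambda_\alpha(\alpha+1)}+O(x^2),
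\]
which is (c). Boundedness follows from (a) and (c).
\end{proof}

\subsection{Polynomials with prescribed zeros}

In this subsection $\sigma$ is a fixed measure on a bounded interval $(0,b]$. We assume that its density is bounded and that $\sigma'(x)=1/h+O(x^2)$ as $x\to0$, for some $h>0$. Put
\[
J\defas\lfloor K/\ell^2\rfloor,\qquad v_j\defas(j-\tfrac12)h,\qquad I_j\defas[v_j-\tfrac h4,\,v_j+\tfrac h4].
\]
Then
\begin{equation}\label{eq:flat}
K\sigma((0,y/K])=y/h+O(K/\ell^6)\qquad\text{for }0\le y\le Jh .
\end{equation}

\begin{definition}[Admissible nodes]
A finite sequence $y_1<y_2<\cdots$ is \emph{admissible} for $\sigma$ if $y_j\in I_j$ for $j\le J$, $y_j\in[Jh,bK]$ for $j>J$, consecutive nodes are at least $1/d$ apart, and
\begin{equation}\label{eq:disc}
\sup_{y\ge0}\big|\#\{j:y_j\le y\}-K\sigma((0,y/K])\big|\le CK/\ell^6 .
\end{equation}
\end{definition}

The feature of the next lemma that we need is that its error term vanishes quadratically at the origin.

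\begin{lemma}[Node polynomials]\label{lem:node}
Let $W(u)=\prod_j(1-u^2/y_j^2)$. The following hold for large $d$, uniformly over admissible nodes with a given constant in \eqref{eq:disc}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $j$,
\[
\prod_{i\ne j}\big|1-y_j^2/y_i^2\big|\ge c\,j^{-C}\exp\Big(KU_\sigma(y_j/K)-\frac{Cy_j^2}{K\ell}\Big).
\]
\item If $y_j=v_j$ for all $j\le J$, then $W(u)\to\cos(\pi u/h)$ locally uniformly, and
\[
|W(u)|\le\exp\Big(KU_\sigma(u/K)+\frac{Cu^2}{K\ell}\Big)\qquad\text{for }0\le u\le bK .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(K)$ nodes, so
\begin{equation}\label{eq:far}
\sum_{j>J}y_j^{-2}=O(K/J^2)\to0 .
\end{equation}
The convergence in (b) now follows from the product formula for the cosine. For the inequalities we consider two ranges.

\emph{The range $Jh/2\le u\le bK$.} Let
\[
\varphi(y)=\log\max(|y-u|,1/d)+\log(y+u)-2\log\max(y,h/4).
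\]
On $[0,bK]$ this function has supremum norm and total variation $O(\ell)$. Its $L^1$ distance from $\log|1-u^2/y^2|$ is $O(1)$. Integration by parts and \eqref{eq:disc} give
\[
\sum_i\varphi(y_i)=KU_\sigma(u/K)+O(K/\ell^5).
\]
The error is $O(u^2/(K\ell))$ because $u^2/K\ge cK/\ell^4$. We have $\log|W(u)|\le\sum_i\varphi(y_i)$. If $u=y_j$, the logarithm of the product in (a) equals $\sum_i\varphi(y_i)-\varphi(y_j)$. Both claims follow in this range.

\emph{The range $0\le u\le Jh/2$.} Set $\tilde y_j=y_j$ for $j\le J$ and $\tilde y_j=v_j$ for all integers $j>J$. Then
\[
W(u)=e^{\Psi(u)}\prod_{j=1}^\infty\Big(1-\frac{u^2}{\tilde y_j^2}\Big),\qquad\Psi(u)\defas\sum_{j>J}\log\Big(1-\frac{u^2}{y_j^2}\Big)-\sum_{j=J+1}^\infty\log\Big(1-\frac{u^2}{v_j^2}\Big).
\]
On $[Jh,\infty)$ the function $y\mapsto\log(1-u^2/y^2)$ is monotone, tends to zero, and is $O(u^2/J^2)$. By \eqref{eq:flat}, \eqref{eq:disc} and integration by parts,
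\[
\Psi(u)=\int_{Jh}^\infty\log\Big|1-\frac{u^2}{y^2}\Big|\Big(\sigma'(y/K)-\frac1h\Big)\dif y+O\Big(\frac K{\ell^6}\cdot\frac{u^2}{J^2}\Big).
\]
Extending the integral to $(0,\infty)$ changes it by at most
\[
\frac{C}{K^2}\int_0^{Jh}\big|\log|1-u^2/y^2|\big|\,y^2\dif y\le\frac{C(u^3+u^2J)}{K^2},
\]
as one sees by splitting at $y=2u$. Since $\int_0^\infty\log|1-u^2/y^2|\dif y=0$, we conclude that
\[
\Psi(u)=KU_\sigma(u/K)+O\big(u^2/(K\ell^2)\big).
\]
In case (b) the infinite product is $\cos(\pi u/h)$, and the bound follows.

For (a), a node $y_j\le Jh/2$ has $j\le J$. It remains to show that $\prod_{i\ne j}|1-\tilde y_j^2/\tilde y_i^2|\ge cj^{-C}$. Differentiating the cosine product gives
\[
\prod_{i\ne j}|1-v_j^2/v_i^2|=\frac{\pi v_j}{2h}\ge\frac\pi4 .
\]
Now move each $v_i$ to $\tilde y_i$, a distance of at most $h/4$. For $i\le2j$, the logarithm of the factor $|v_i-v_j|(v_i+v_j)/v_i^2$ changes by $O(1/|i-j|+1/i)$. For $i>2j$ it changes by $O(j/i^2)$. The total change is $O(\log(j+1))$.
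\end{proof}

\begin{lemma}[Nodes among the singular values]\label{lem:select}
Suppose in addition that $\sigma'(x)\le(1-\delta)\alpha x^{-\alpha-1}$ for some $\delta>0$. Then w.h.p.\ the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $j\le J$, at least $cK^{\alpha+1}j^{-\alpha-1}$ indices $i$ satisfy $u_i\in I_j$ and $\zeta_i^2\ge1$.
\item There is a subset of $\{u_i\}$ that completes every choice of $y_1\in I_1,\dots,y_J\in I_J$ to an admissible sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:large} with $s=L$, and condition on the positions of the large entries. W.h.p.\ the number of isolated entries is $(1+o(1))N(L/\ell^{10})$. Their moduli divided by $L$, which we call \emph{points}, are conditionally i.i.d. By Assumption~\ref{a:mat}, the expected number of points per unit length at $u>\ell^{-10}$ is
\begin{equation}\label{eq:intensity}
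(1+o(1))\,\alpha\,(u/K)^{-\alpha-1},
\end{equation}
uniformly in $u$. W.h.p.\ each point lies within $\ell^{-8}$ of its own $u_i$.

The number of points in the middle half of $I_j$ is binomial, with mean at least $cK^{\alpha+1}j^{-\alpha-1}\ge c\ell^6$. A Chernoff bound and a union bound over $j\le J$ show that w.h.p.\ all these counts are at least half their means. A second Chernoff bound, for the $\zeta_i$ given $\AA$, proves (a).

For (b), retain each point $u\in[Jh+1,bK-1]$ independently, with probability equal to $\sigma'(u/K)$ divided by the intensity \eqref{eq:intensity}. This ratio is at most one for large $d$. The retained points have the bounded intensity $\sigma'(u/K)$. The number of them below $y$ is binomial with mean $O(K)$. By a Chernoff bound at integer $y$ and monotonicity, w.h.p.\ this number is within $O(K^{2/3})$ of its mean for all $y$.

The expected number of pairs of retained points at distance at most $3\ell^{-8}$ is $O(K/\ell^8)$. W.h.p.\ we can therefore delete all such pairs by removing at most $K/\ell^6$ points. The $u_i$ matched with the remaining points lie in $[Jh,bK]$ and are $\ell^{-8}$-separated. For $y\ge Jh$, their counting function is $K\sigma((Jh/K,y/K])+O(K/\ell^6)$. With \eqref{eq:flat}, this gives \eqref{eq:disc}.
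\end{proof}

We also need a damping factor. Given $\delta,b>0$ and an integer $B\ge1$, let $Q$ be the least odd integer with $Q\ge\delta bK$, and set
\begin{equation}\label{eq:D}
D(u)\defas\bigg(\frac{\sin\big(Q\arcsin\frac u{bK}\big)}{Qu/(bK)}\bigg)^B .
\end{equation}
The numerator is a Chebyshev polynomial up to sign. Hence $D$ is an even polynomial of order at most $B(\delta bK+1)/2$, and $D(0)=1$. Moreover
\begin{equation}\label{eq:Dprop}
|D(u)|\le\min\{1,(\delta u)^{-B}\}\ \text{ on }(0,bK],\qquad D(z)\to\Big(\frac{\sin\delta z}{\delta z}\Big)^B\ \text{ locally uniformly on }\mathbb C .
\end{equation}

\subsection{The attainable exponential type}

A sequence converges in probability if every subsequence has a further subsequence that converges almost surely. Below we use \eqref{eq:bulk}, \eqref{eq:limits}, countably many instances of Lemma~\ref{lem:select}, and the event
\begin{equation}\label{eq:zeta}
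\min_i\zeta_i^2\ge d^{-3},
\end{equation}
which holds w.h.p.\ by a union bound. We may thus pass to a subsequence of dimensions and fix an outcome for which all these limits hold and all these events eventually occur. The next two propositions are stated for such an outcome.

\begin{proposition}[Type $\rho(\kappa)$ can be reached]\label{prop:cos}
Let $\kappa,\delta>0$. For large $d$ there are even polynomials $V$, of order at most $(\kappa+2\delta)K$, such that $V(0)=1$, $|V(u_i)|\le1$ for all $i$, and $V(u)\to\cos(\rho(\kappa)u)$ locally uniformly.
\end{proposition}

\begin{proof}
Let $a$ be as in Lemma~\ref{lem:eq}, and let $\sigma$ be the restriction of $\sigma_\kappa$ to $(0,a]$. Then $h=\pi/\rho(\kappa)$. Put $y_j=v_j$ for $j\le J$. Define the further nodes by $K\sigma((Jh/K,y_j/K])=j-J$, for as long as this has a solution $y_j\le aK$. These nodes are admissible. With $W$ as in Lemma~\ref{lem:node}, set
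\[
V(u)\defas W(u)\,Z_a(u)\Big(1-\frac{u^2}{a^2K^2}\Big)^{\lceil\delta K\rceil},\qquad Z_a(u)\defas\prod_{u_i>aK}\Big(1-\frac{u^2}{u_i^2}\Big).
\]
By \eqref{eq:limits} and Lemma~\ref{lem:eq}(a), the order of $V$ is $(\kappa+\delta+o(1))K$. The last two factors have $O(K)$ zeros, all of modulus at least $aK$, so they tend to one locally uniformly. Hence $V(u)\to\cos(\rho(\kappa)u)$.

Since $V$ vanishes at every $u_i>aK$, it remains to bound $V(Kx)$ for $0\le x\le a$. We have
\[
\frac1K\log Z_a(Kx)=-\sum_{j\ge1}\frac{x^{2j}}j\cdot\frac1K\sum_{u_i>aK}(K/u_i)^{2j}.
\]
For each $j$ the inner average tends to $\int_a^\infty y^{-2j}\dif\sigma_\kappa=\alpha a^{-2j-\alpha}/(2j+\alpha)$. Discarding the terms with $j>j_0$ only increases the right-hand side. In the limiting series, those terms sum to at most $Cx^2/j_0$ in modulus. As $j_0$ is arbitrary,
\[
\frac1K\log Z_a(Kx)\le\int_a^\infty\log(1-x^2/y^2)\dif\sigma_\kappa(y)+o(1)\,x^2
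\]
uniformly on $[0,a]$. Lemma~\ref{lem:node}(b) and Lemma~\ref{lem:eq}(b) now give
\[
\frac1K\log|V(Kx)|\le U_{\sigma_\kappa}(x)+\big(o(1)-\delta/a^2\big)x^2\le0 .\qedhere
\]
\end{proof}

\begin{proposition}[Type $\rho(\kappa)$ cannot be exceeded]\label{prop:type}
Let $G=G_d$ be real even polynomials of order at most $(\kappa+o(1))K$ that satisfy
\begin{equation}\label{eq:hyp}
\frac1{K^{\alpha+1}}\sum_i\zeta_i^2u_i^4G(u_i)^2\le C .
\end{equation}
Then the $G_d$ are uniformly bounded on compact subsets of $\mathbb C$. Every locally uniform subsequential limit is an entire function of exponential type at most $\rho(\kappa)$.
\end{proposition}

\begin{proof}
Fix a rational $\kappa'>\kappa$. Choose $\delta_0>0$ small and $b$ large so that the restriction $\sigma$ of $(1-\delta_0)\sigma_{\kappa'}$ to $(0,b]$ has mass greater than $\kappa$. For this measure $\pi/h<\rho(\kappa')$. By Lemma~\ref{lem:eq}(b), for $0\le x\le b$,
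\begin{equation}\label{eq:margin}
U_\sigma(x)\ge-(1-\delta_0)\int_b^\infty\log(1-x^2/y^2)\dif\sigma_{\kappa'}(y)\ge cx^2 .
\end{equation}

We first choose interpolation nodes. By \eqref{eq:hyp} and Lemma~\ref{lem:select}(a), each window $I_j$ with $j\le J$ contains a point $y_j$ with $G(y_j)^2\le Cj^{\alpha+1}$. Complete these points to an admissible sequence by Lemma~\ref{lem:select}(b). For $j>J$ the node $y_j$ is one of the $u_i$, so \eqref{eq:hyp} and \eqref{eq:zeta} give $G(y_j)^2\le CK^{\alpha+1}d^3$. This is at most a fixed power of $j$, because $j>J\ge d^c$. By Lemma~\ref{lem:node}(a) and \eqref{eq:margin}, there is a constant $C_1$ such that, for large $d$,
\[
\frac{|G(y_j)|}{\prod_{i\ne j}|1-y_j^2/y_i^2|}\le Cj^{C_1}\qquad\text{for all }j .
\]
Also $y_j\ge cj$. This is clear for $j\le J$, and for $j>J$ it follows from \eqref{eq:disc} and the boundedness of $\sigma'$.

Take $D$ as in \eqref{eq:D} with $B\ge C_1+2$. Choose $\delta$ so small that the order of $GD$ is less than the number of nodes, which is $(\sigma((0,b])+o(1))K$. Lagrange interpolation in the variable $z^2$ gives
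\[
G(z)D(z)=\sum_jG(y_j)D(y_j)\prod_{i\ne j}\frac{1-z^2/y_i^2}{1-y_j^2/y_i^2}.
\]
By \eqref{eq:Dprop} we have $|D(y_j)|\le Cj^{-B}$. Using $y_1\ge h/4$, $y_j\ge(j-1)h$ for $2\le j\le J$, the product formula for $\sinh$, and \eqref{eq:far}, we obtain
\[
|G(z)D(z)|\le C\prod_j\Big(1+\frac{|z|^2}{y_j^2}\Big)\le C(1+|z|^2)\exp\big(\pi|z|/h+o(1)|z|^2\big).
\]

On the circles $|z|=R_l\defas(l+\frac12)\pi/\delta$, $l\ge1$, the function $|\sin\delta z|$ is bounded below by an absolute constant. By \eqref{eq:Dprop} and the maximum principle,
\[
\limsup_d\max_{|z|\le R_l}|G_d(z)|\le CR_l^{B+2}e^{\pi R_l/h},
\]
with $C$ independent of $l$. So the family is locally bounded, and its limits have type at most $\pi/h<\rho(\kappa')$. Let $\kappa'\downarrow\kappa$.
\end{proof}

\section{The optimal halting time}\label{sec:halt}

\subsection{Limit of the optimal gradient}

We use a classical extremal result. It is the reproducing kernel inequality at the origin in the homogeneous spaces of de Branges \cite{dB}; see also Holt and Vaaler \cite{HoVa}.

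\begin{lemma}[\cite{dB,HoVa}]\label{lem:bessel}
Let $\beta,\rho>0$. Every even entire function $F$ of exponential type at most $\rho$ satisfies
\[
\int_0^\infty|F(u)|^2u^{\beta-1}\dif u\ge C_\beta\,\rho^{-\beta}|F(0)|^2 .
\]
Equality holds for $F_\rho(u)=\Gamma(\frac\beta2+1)(\frac2{\rho u})^{\beta/2}J_{\beta/2}(\rho u)$, where $J_{\beta/2}$ is the Bessel function of the first kind.
\end{lemma}

By Poisson's integral, $F_\rho(u)$ is the average of $\cos(t\rho u)$ over $t\in(0,1)$, with probability density proportional to $(1-t^2)^{(\beta-1)/2}$.

Write $[q]_m$ for the coefficient of $\lambda^m$ in $q$. Expanding $q$ in the basis $\Phi_0,\dots,\Phi_m$ and applying the Cauchy--Schwarz inequality shows that the function in \eqref{eq:profile} satisfies
\begin{equation}\label{eq:var}
\cG(\kappa)=\Big(\sum_{j<m}\frac{\Phi_j(0)^2}{\nu_j}+\frac{\Phi_m(0)^2}{\nu_m+\theta(\kappa)}\Big)^{-1}=\min_{\deg q\le m,\ q(0)=1}\Big\{\int q^2\dif\nu+\theta(\kappa)[q]_m^2\Big\}.
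\end{equation}
Theorem~\ref{thm:profile} thus says that the outliers act as a penalty on one coefficient of the residual polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
We keep the convention on subsequences from Section~\ref{sec:poly}.

\emph{Lower bound.} Let $P$ attain $\cE_k$. Consider any subsequence along which $\cE(P)$ has a finite limit. We show that this limit is at least $\cG(\kappa)$. Define
\[
G(u)\defas L^{-2m}P(L^2u^2)=\sum_jg_ju^{2j}.
\]
By \eqref{eq:scales},
\begin{equation}\label{eq:rescale}
\frac1d\lambda_i^2P(\lambda_i)^2=\frac1{K^{\alpha+1}}u_i^4G(u_i)^2 .
\end{equation}
Hence \eqref{eq:hyp} holds. By Proposition~\ref{prop:type} and Montel's theorem, we may assume that $G\to G_\infty$ locally uniformly, where $G_\infty$ is even and has type at most $\rho(\kappa)$.

Cauchy's estimate gives $|g_j|\le C$ for all $j$. Since $P(\lambda)=\sum_jg_jL^{2(m-j)}\lambda^j$, the polynomial $P$ differs by $O(L^{-2})$ on $[0,4s_+^2]$ from its Taylor polynomial $q_d$ of degree $m$. So $\cE^{\rm bulk}(q_d)$ is bounded. By \eqref{eq:bulk}, the coefficients of $q_d$ are bounded, and we may assume that $q_d\to q$. Then $q(0)=1$ and $\cE^{\rm bulk}(P)\to\int q^2\dif\nu$.

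The same expansion shows that $g_j=O(L^{-2(m-j)})\to0$ for $j<m$, and that $g_m\to[q]_m$. Therefore $G_\infty(u)=u^{2m}F(u)$, where $F$ is even and entire, has type at most $\rho(\kappa)$, and satisfies $F(0)=[q]_m$.

In \eqref{eq:error}, keep the bulk and the terms with $u_i$ in a fixed compact subinterval of $(0,\infty)$. Apply \eqref{eq:rescale} and \eqref{eq:limits}, and then let the subinterval grow. Since $4+4m-\alpha-1=\beta-1$, we get
\[
\lim\cE(P)\ge\int q^2\dif\nu+R^2\alpha\int_0^\infty F(u)^2u^{\beta-1}\dif u\ge\int q^2\dif\nu+\theta(\kappa)[q]_m^2\ge\cG(\kappa),
\]
by Lemma~\ref{lem:bessel} and \eqref{eq:var}.

\emph{Upper bound.} Fix $0<\kappa_1<\kappa_2<\kappa$ and $\delta_1>0$. Let $q$ attain the minimum in \eqref{eq:var} at $\kappa_1$. Put $B=p$. Choose $b$ large and then $\delta$ small so that
\[
b^{-\alpha}+B\delta b/2<\kappa-\kappa_2 .
\]
Approximate Poisson's integral for $F_{\rho(\kappa_1)}$ by finite convex combinations $\sum_lw_l\cos(\rho_lu)$ with $0<\rho_l\le\rho(\kappa_1)$. The function $u^{\beta-1}(\sin(\delta u)/\delta u)^{2B}$ is integrable. By dominated convergence and Lemma~\ref{lem:bessel}, we can fix a combination for which
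\[
F_\infty(u)\defas\Big(\frac{\sin\delta u}{\delta u}\Big)^B\sum_lw_l\cos(\rho_lu)\qquad\text{satisfies}\qquad R^2\alpha\int_0^\infty F_\infty^2\,u^{\beta-1}\dif u\le\theta(\kappa_1)+\delta_1 .
\]

Proposition~\ref{prop:cos} provides polynomials $V_l\to\cos(\rho_lu)$ of order at most $\kappa_2K$. With $D$ from \eqref{eq:D} and $Z_b(u)=\prod_{u_i>bK}(1-u^2/u_i^2)$, set
\[
F\defas D\,Z_b\sum_lw_lV_l,\qquad P(\lambda)\defas q(\lambda)\,F(\sqrt\lambda/L).
\]
Then $P$ is a polynomial with $P(0)=1$, and $\deg P\le k$ for large $d$. We have $F\to F_\infty$ locally uniformly. The factor $Z_b$ vanishes at the $u_i>bK$ and has modulus at most one on $[0,bK]$. Therefore
\begin{equation}\label{eq:Fbound}
|F(u_i)|\le\min\{1,(\delta u_i)^{-B}\}\qquad\text{for all }i .
\end{equation}

Fix $u_*\in(0,1)$ and split the sum \eqref{eq:error} into three parts.
\begin{itemize}[leftmargin=*]
\item On the bulk, $F(u_i)\to1$ uniformly, so this part tends to $\int q^2\dif\nu$.
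\item The terms with $2s_+<s_i\le u_*L$ sum to at most $C\Delta$, where $\Delta\defas\frac1d\sum_{2s_+<s_i\le u_*L}\zeta_i^2s_i^p$ and $C$ does not depend on $u_*$.
\item A term with $u_i>u_*$ equals $(R^2[q]_m^2+o(1))K^{-\alpha-1}\zeta_i^2u_i^pF(u_i)^2$, uniformly in $i$. By \eqref{eq:Fbound}, $u_i^pF(u_i)^2\le Cu_i^{-p}$. So \eqref{eq:limits} shows that this part tends to $R^2\alpha[q]_m^2\int_{u_*}^\infty F_\infty^2u^{\beta-1}\dif u$.
\end{itemize}
We conclude that the positive part of
\[
\cE_k-\cG(\kappa_1)-\delta_1[q]_m^2-C\Delta
\]
tends to zero in probability. By \eqref{eq:mid} and \eqref{eq:scales}, $\limsup_d\EE\Delta\le Cu_*^\beta$. Apply Markov's inequality, and let $u_*\downarrow0$, then $\delta_1\downarrow0$, and then $\kappa_1\uparrow\kappa$.
\end{proof}

\subsection{The three regimes}

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
\emph{Part (iii).} The sequence $\cE_k$ is nonincreasing and $\cG$ is strictly decreasing. For $\delta\in(0,\kappa_\varepsilon)$, Theorem~\ref{thm:profile} gives
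\[
\cE_{\lfloor(\kappa_\varepsilon+\delta)K\rfloor}<\varepsilon<\cE_{\lfloor(\kappa_\varepsilon-\delta)K\rfloor}\qquad\text{w.h.p.},
\]
which is the claim.

\emph{Part (i) and tightness in (ii).} By \eqref{eq:bulk} and $\varepsilon<e_{m-1}$, we have $T^\star_\varepsilon\ge m$ w.h.p. The quantity $N(d^{1/p})$ is of order $d^{(2m+3)(\alpha_m-\alpha)/p}$. It tends to zero in case (i) and to a positive constant in case (ii).

Fix $\delta\in(0,1)$ and put $t=\delta d^{1/p}$. Let $q$ attain $e_m$ in \eqref{eq:em}, and set
\[
P(\lambda)=q(\lambda)\prod_{s_i>t}(1-\lambda/\lambda_i).
\]
The product vanishes at the eigenvalues above $t^2$ and lies in $[0,1]$ at the others. Hence
\[
\cE(P)\le\cE^{\rm bulk}(q)+\frac Cd\sum_{2s_+<s_i\le t}\zeta_i^2s_i^p .
\]
By \eqref{eq:bulk}, \eqref{eq:mid} and Markov's inequality, $\limsup_d\Pr(\cE(P)>\varepsilon)\le C\delta^\beta$. The degree of $P$ is at most $m+n(t)$. By Lemma~\ref{lem:large}(c), $n(t)=0$ w.h.p.\ in case (i), and $n(t)$ is tight in case (ii). Since $\delta$ is arbitrary, both claims follow.

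\emph{The second claim of (ii).} Fix a large $x$. We have $s_1\ge\max|X_{ij}|$, and $N(xd^{1/p})$ has a positive limit. So the event $\{s_1>xd^{1/p},\ \zeta_1^2\ge1\}$ has probability bounded away from zero.

On this event, suppose that $\deg P\le m$, $P(0)=1$ and $\cE(P)\le\varepsilon$. Outside an event of vanishing probability, \eqref{eq:bulk} bounds the coefficients of $P$ by a constant independent of $x$. The term $i=1$ of \eqref{eq:error} gives $R^2s_1^4P(s_1^2)^2\le\varepsilon d$, and hence
\[
|[P]_m|\le Cx^{-p/2}+o(1).
\]
If $m=0$, this contradicts $P=1$ for large $x$. If $m\ge1$, deleting the leading term of $P$ shows that $\cE^{\rm bulk}(P)\ge e_{m-1}-Cx^{-p/2}-o(1)$, which exceeds $\varepsilon$ for large $x$. So no such $P$ exists, and $T^\star_\varepsilon>m$.
\end{proof}

\section{Derivations for the other methods}\label{sec:other}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
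Apply Lemma~\ref{lem:large} with $s=M^{1/\alpha}$, so that $N(s)=1$. W.h.p.\ all large entries are isolated, and $s_1=\max|X_{ij}|+o(s)$. This recovers the limit law of \cite{ABP},
\[
\Pr(\lambda_1\le xM^{2/\alpha})\to\exp(-x^{-\alpha/2}).
\]
In particular $\lambda_1\to\infty$ in probability.

Fix $t>0$ and let $k=\lfloor t\lambda_1\rfloor$. The squared residual polynomial $(1-\lambda/\lambda_1)^{2k}$ converges locally uniformly to $e^{-2t\lambda}$. W.h.p.\ it is at most $e^{-t\lambda}$ on $[0,\lambda_1]$. So each of the $o(d)$ eigenvalues outside the bulk contributes at most $C\zeta_i^2/d$ to \eqref{eq:error}, and $\|\nabla f(\xx_k)\|^2\to\int e^{-2t\lambda}\dif\nu$ in probability. The gradient norm is nonincreasing in $k$, and the limit is strictly decreasing in $t$. Therefore $T_\varepsilon/\lambda_1\to t_\varepsilon$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
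We have $\EE|S|\le CN(\ell)=o(d)$. Write $\XX=\XX_1+\XX_2$, where $\XX_2$ consists of the columns $\aa_j$ of $\XX$ with $j\in S$ and is zero elsewhere. Put $\VV=\XX_1\XX_1^T$ and $\vv=\xx_0-\widetilde\xx$.

The minimizer $q$ in \eqref{eq:em} is the orthogonal polynomial of degree $m$ for $\lambda\dif\nu$, so it has $m$ positive zeros. Use their reciprocals as step sizes. A step of size $1/z$ on the coordinates outside $S$ multiplies the residual $\AA\xx-\bb$ by $\II-\VV/z$. Hence
\[
\nabla f(\xx_m)=\XX^Tq(\VV)\big(\XX\vv-\eeta/\sqrt n\big).
\]

\emph{The main term.} Replace $\XX$ by $\XX_1$ in this expression. The squared norm of the result has the form \eqref{eq:error}, with $P=q$ and with the eigenvalues of $\XX_1^T\XX_1$. Their empirical law tends to $\MP$, because $\XX_2$ has rank $o(d)$. By symmetry of the entries, $\XX_1$ is obtained by zeroing columns of the matrix $\YY$ of Lemma~\ref{lem:mid} with $t=\ell$. So by \eqref{eq:trace}, every moment of this empirical law is bounded in expectation. The squared norm of the main term therefore tends to $\int q^2\dif\nu=e_m$ in probability.

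\emph{The remainder.} Given $\AA$, the mean square of the remainder is at most
\begin{equation}\label{eq:rem}
\frac Cd\Big[\sum_{j\in S}\aa_j^T(\II+\VV)q(\VV)^2\aa_j+\sum_{i,j\in S}\big(\aa_i^Tq(\VV)\aa_j\big)^2\Big].
\end{equation}
Condition on $S$, on $\XX_1$, and on the norms $\|\aa_j\|$ for $j\in S$. These columns remain independent, and each is invariant in law under signed permutations. Thus $\aa_j\aa_j^T$ has conditional mean $\|\aa_j\|^2\II/n$. For the terms with $i=j$, use $(\aa_j^Tq(\VV)\aa_j)^2\le\|\aa_j\|^2\,\aa_j^Tq(\VV)^2\aa_j$. Put $\Sigma=\frac1d\sum_{j\in S}\|\aa_j\|^4$, and note that $\frac1d\sum_{j\in S}\|\aa_j\|^2\le\sqrt\Sigma$. The conditional mean of \eqref{eq:rem} is then at most
\[
C\big(\sqrt\Sigma+\Sigma\big)\cdot\frac1n\tr\big[(\II+\VV)q(\VV)^2\big].
\]
The normalized trace is tight, so it suffices to show that $\Sigma\to0$ in probability.

Since $\|\aa_j\|^4=H_{jj}^2\le(\HH^2)_{jj}$, Ky Fan's inequality gives
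\[
\Sigma\le\frac1d\sum_{i\le|S|}s_i^4\le(2s_+)^4\frac{|S|}d+\frac1d\sum_{s_i>2s_+}s_i^4 .
\]
As $\alpha>8/3$, we can choose $t$ with $t/M^{1/\alpha}\to\infty$ and $t/d^{1/4}\to0$. By Lemma~\ref{lem:large}(c), w.h.p.\ no $s_i$ exceeds $t$. By \eqref{eq:mid} with $p=4$, the last term then tends to zero in probability.
\end{proof}

\end{document}
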